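# Iterated Belief Update as First Passage: A Representation Theorem for Darwiche and Pearl's First Postulate

Claude

*Autonomous unpublished manuscript*

## Abstract

The Darwiche–Pearl (DP) postulates were designed for revision in a static world. When Guan et al. transferred them to Katsuno–Mendelzon (KM) update, they found belief states at which the first postulate, (C1), cannot hold. This paper determines what (C1) means in a changing world, for finite propositional languages and consistent inputs. Call an update *first passage* if the agent entertains a set of histories and moves along each of them to the next moment at which the input is true. Firstly, we prove that an operator on arbitrary belief states is of this form iff, possibly after adding states, it satisfies (U1) and the versions of (U2), (U8) and (C1) that persist under further updates. With $n$ possible worlds, histories of length $\omega^{n-1}$ suffice and can be necessary. For KM operators on belief sets, first passage is equivalent to (C1) itself. Subsequently, we show that no universal postulates mentioning boundedly many belief sets characterize first passage over all finite languages. Finally, we obtain a probabilistic version, and show that the general imaging rules satisfying (C1) are exactly the limits of hitting distributions of irreducible Markov chains.

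## Introduction

Belief revision, as axiomatized by Alchourrón, Gärdenfors and Makinson (1985), corrects an agent's picture of a fixed world. Belief update, as axiomatized by Katsuno and Mendelzon (1991), tracks a world that has changed. Both theories describe a single step. For revision, Darwiche and Pearl (1997) added four postulates on consecutive steps and explained each of them as the preservation of part of a plausibility order.

For update, such an explanation has been harder to find. Rodrigues (2015) and Fermé and Gonçalves (2023) adapted the DP postulates by letting each input modify the preorders attached to possible worlds. Guan et al. (2023), continued by Fang et al. (2024), restated the KM postulates for belief states and imposed the DP postulates literally. They found an operator satisfying (C3) and (C4), and a belief state at which neither (C1) nor (C2) can hold. They also gave examples both for and against (C1). Their semantic conditions compare minimal worlds before and after an update. These conditions allow one to test an operator, but they do not say how the operators that pass the test are built.

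The following example shows one way to build such an operator.

**Example 1.** Let $r$ and $a$ say that the red and the amber lamp of a traffic light are on. The light cycles through $\neg r\wedge\neg a$, $\neg r\wedge a$, $r\wedge\neg a$ and $r\wedge a$. Read an input as "the light has run until this became true". An agent who believes $\neg r\wedge\neg a$ and receives $r\vee a$ comes to believe $\neg r\wedge a$. If she next receives $r$, she believes $r\wedge\neg a$. Receiving only $r$ would have given the same result, as (C1) demands. Waiting for a weaker condition never carries us past the first moment at which a stronger one holds. ∎

We prove a converse: once uncertainty about the course of events and transfinite time are allowed, waiting is the only way for a KM operator on belief sets to satisfy (C1). Throughout, the language is finite and inputs are consistent. Our contributions are as follows.

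1. We characterize first passage on arbitrary belief states (Theorem 3). Here we use forms of (U2), (U8) and (C1) that persist under further updates. No order or transition system is assumed. The histories are constructed from the postulates, and we determine their optimal length.
2. For KM operators on belief sets, we show that first passage is equivalent to (C1), and also to (C3) and (C4) together (Theorem 4). We identify the operators that need only ordinary discrete time (Theorem 5).
3. Our version of (U8), like that of Guan et al., asserts that certain belief states exist. We show that no universal postulates of bounded arity can take its place uniformly in the language (Theorem 6).
4. We show that the known obstruction to (C1) disappears when (U7) is dropped, and that first passage over two or more variables excludes (C2) (Theorems 7 and 8).

Appendix A treats probabilistic beliefs. All proofs are in Appendix B.

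## Formal Preliminaries

Let $\mathcal P$ be a nonempty finite set of propositional variables, let $\mathcal M$ be its set of possible worlds, and let $n=|\mathcal M|$. We write $[\varphi]$ for the set of worlds satisfying $\varphi$. A sentence is *complete* if it has exactly one model.

An *update operator* $\triangledown$ acts on a nonempty set of *belief states*. Each state $S$ has a consistent belief set $\mathtt B(S)$, and each consistent sentence $\varphi$ yields a state $S\triangledown\varphi$. Postulates are read as applying to consistent inputs only.

A *sequence* $\sigma=\varphi_1\cdots\varphi_l$ is a finite, possibly empty, list of inputs. We write $S\triangledown\sigma$ for the result of applying them from left to right. An *operator on belief sets*, written $\diamond$, is an update operator whose states are the consistent sentences up to equivalence, with $\mathtt B(\psi)=\psi$.

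A preorder $\le_w$ on $\mathcal M$ is *faithful to* $w$ if $w<_w v$ for all $v\ne w$.

## Background

### The KM Postulates for Belief Update

We use the formulation of Guan et al. (2023).

- **(U1)** $\mathtt B(S\triangledown\varphi)\models\varphi$.
- **(U2)** If $\mathtt B(S)\models\varphi$, then $\mathtt B(S\triangledown\varphi)\equiv\mathtt B(S)$.
- **(U3)** $\mathtt B(S\triangledown\varphi)$ is consistent.
- **(U4)** If $\varphi\equiv\chi$, then $\mathtt B(S\triangledown\varphi)\equiv\mathtt B(S\triangledown\chi)$.
- **(U5)** $\mathtt B(S\triangledown\varphi)\wedge\chi\models\mathtt B(S\triangledown(\varphi\wedge\chi))$.
- **(U6)** If $\mathtt B(S\triangledown\varphi)\models\chi$ and $\mathtt B(S\triangledown\chi)\models\varphi$, then $\mathtt B(S\triangledown\varphi)\equiv\mathtt B(S\triangledown\chi)$.
- **(U7)** If $\mathtt B(S)$ is complete, then $\mathtt B(S\triangledown\varphi)\wedge\mathtt B(S\triangledown\chi)\models\mathtt B(S\triangledown(\varphi\vee\chi))$.
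- **(U8)** There are states $S_w$ with $[\mathtt B(S_w)]=\{w\}$, for $w\in[\mathtt B(S)]$, such that $\mathtt B(S\triangledown\varphi)\equiv\bigvee_w\mathtt B(S_w\triangledown\varphi)$ for all $\varphi$.

Our conventions make (U3) automatic. On belief sets these are the original KM postulates, and an operator on belief sets that satisfies them is a *KM operator*.

**Theorem 1** (Katsuno and Mendelzon 1991). *An operator $\diamond$ is a KM operator iff there are preorders $\le_w$, faithful to $w$, such that $[\psi\diamond\varphi]=\bigcup_{w\in[\psi]}\min([\varphi],\le_w)$.*

### The DP Postulates for Belief Update

- **(C1)** If $\chi\models\varphi$, then $\mathtt B(S\triangledown\varphi\triangledown\chi)\equiv\mathtt B(S\triangledown\chi)$.
- **(C2)** If $\chi\models\neg\varphi$, then $\mathtt B(S\triangledown\varphi\triangledown\chi)\equiv\mathtt B(S\triangledown\chi)$.
- **(C3)** If $\mathtt B(S\triangledown\chi)\models\varphi$, then $\mathtt B(S\triangledown\varphi\triangledown\chi)\models\varphi$.
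- **(C4)** If $\mathtt B(S\triangledown\chi)\not\models\neg\varphi$, then $\mathtt B(S\triangledown\varphi\triangledown\chi)\not\models\neg\varphi$.

A state $S$ *realizes* a collection $\{\le_w\}_{w\in Z}$ of faithful preorders, with $\emptyset\ne Z\subseteq\mathcal M$, if $[\mathtt B(S)]=Z$ and $[\mathtt B(S\triangledown\varphi)]=\bigcup_{w\in Z}\min([\varphi],\le_w)$ for all $\varphi$.

**Theorem 2** (Guan et al. 2023). *Over three variables, some collection of two faithful preorders is realized by no state of any operator satisfying (U1)–(U8) and (C1). The same holds for (C2).*

## The Persistent Postulates on Belief States

On belief sets, two states with equivalent beliefs are the same state. The equivalences in (U2), (U8) and (C1) therefore survive any later updates. On belief states this has to be required explicitly.

- **(U2\*)** If $\mathtt B(S)\models\varphi$, then $\mathtt B(S\triangledown\varphi\triangledown\sigma)\equiv\mathtt B(S\triangledown\sigma)$ for all sequences $\sigma$.
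- **(U8\*)** There are states $S_w$ with $[\mathtt B(S_w)]=\{w\}$, for $w\in[\mathtt B(S)]$, such that $\mathtt B(S\triangledown\sigma)\equiv\bigvee_w\mathtt B(S_w\triangledown\sigma)$ for all sequences $\sigma$.
- **(C1\*)** If $\chi\models\varphi$, then $\mathtt B(S\triangledown\varphi\triangledown\chi\triangledown\sigma)\equiv\mathtt B(S\triangledown\chi\triangledown\sigma)$ for all sequences $\sigma$.

For operators on belief sets, each starred postulate is equivalent to its unstarred form. Postulates (U2\*) and (C1\*) are the postulates I4 and I5 that Lehmann (1995) proposed for revision. Postulate (U8\*) extends the decomposition of Guan et al. from single inputs to sequences.

## Iterated Belief Update as First Passage

### Histories and Examples

**Definition 1.** A *history* is a map $h$ from a nonzero countable ordinal, its *length*, to $\mathcal M$, such that every world occurs at or after every time. Given $\sigma=\varphi_1\cdots\varphi_l$, put
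$$t_0=0,\qquad t_j=\min\{t\ge t_{j-1}: h(t)\in[\varphi_j]\}.$$
We say that $\varphi_j$ is *consumed* at $t_j$ and that $\sigma$ *ends* at $t_l$. The *outcome* of $\sigma$ is $h\langle\sigma\rangle=h(t_l)$. For a set $H$ of histories, $H\langle\sigma\rangle=\{h\langle\sigma\rangle:h\in H\}$.

The recurrence of all worlds reflects (U3): every consistent input can be met.

**Definition 2.** A *history assignment* gives each state $S$ a nonempty set $H_S$ of histories. It *represents* $\triangledown$ if
$$[\mathtt B(S\triangledown\sigma)]=H_S\langle\sigma\rangle\quad\text{for all }S\text{ and }\sigma .$$
An operator that has such an assignment is a *first-passage operator*. The assignment is *splitting* if, for every $S$ and $w\in[\mathtt B(S)]$, there is a state $S'$ with $H_{S'}=\{h\in H_S:h(0)=w\}$.

The *canonical operator* $\triangledown_{\rm fp}$ has all nonempty sets of histories as its states. The models of $\mathtt B(H)$ are the initial worlds of the members of $H$. Updating by $\varphi$ cuts off the part of each history that precedes its first $\varphi$-world. The identity map is a splitting assignment that represents $\triangledown_{\rm fp}$.

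The traffic light needs only histories of length $\omega$. The next operator needs more.

**Example 2.** Enumerate the worlds as $w_1,\dots,w_n$. Let $\diamond_0$ leave a world unchanged if it satisfies the input, and otherwise replace it by the model of the input with the least index. This is the KM operator in which $\le_w$ puts $w$ first and orders the remaining worlds by index.

It satisfies (C1). Indeed, let $\chi\models\varphi$. A $\chi$-world is unchanged by both inputs. Any other world ends at the least model of $\chi$, whether or not it is first updated by $\varphi$.

For $n=4$, its behavior from $w_1$ is that of the history $(((w_1w_2)^\omega w_3)^\omega w_4)^\omega$. The world $w_3$ occurs on a slower time scale than $w_1$ and $w_2$, and $w_4$ on a slower one still. ∎

### Representation Theorem

**Theorem 3.** *Let $\triangledown$ be an update operator on an arbitrary set of belief states.*

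1. *It satisfies (U1), (U2\*), (U8\*) and (C1\*) iff it is represented by a splitting history assignment.*
2. *It is a first-passage operator iff it can be extended, by adding states, to an operator satisfying these four postulates.*
3. *In both statements, histories of length at most $\omega^{n-1}$ suffice. No smaller bound suffices for the KM operator $\diamond_0$.*

The proof has two steps. Given finitely many sequences, we update by the disjunction of their first inputs, split the result by (U8\*), and repeat. This builds histories of length $\omega$ that explain all the given sequences simultaneously. We then pass to a limit over all sequences, and show that the limiting order of events is a well-order. In particular, transfinite time is never needed to explain finitely many observations of a state.

On belief sets, the original postulates are enough.

**Theorem 4.** *An operator on belief sets satisfying (U1)–(U4) and (U8) is a first-passage operator iff it satisfies (C1). For a KM operator, this is also equivalent to satisfying both (C3) and (C4).*

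Ordinary discrete time corresponds to one further postulate on belief sets. It says that a belief preserved by each of two inputs is preserved by their conjunction.

- **(Inv)** If $\psi\diamond\varphi\models\psi$, $\psi\diamond\chi\models\psi$ and $\varphi\wedge\chi$ is consistent, then $\psi\diamond(\varphi\wedge\chi)\models\psi$.

A directed path $v_0,\dots,v_l$ of distinct vertices is *chordless* if there is no edge $v_i\to v_j$ with $j>i+1$.

**Theorem 5.** *For an operator $\diamond$ on belief sets satisfying (U1)–(U4) and (U8), the following are equivalent.*

1. *It is represented by histories of length $\omega$.*
2. *It satisfies (C1) and (Inv).*
3. *There is a strongly connected directed graph on $\mathcal M$ such that $[\psi\diamond\varphi]$ is the set of worlds at which a walk starting in $[\psi]$ can first meet $[\varphi]$.*

*In this case, $\diamond$ is a KM operator iff there is exactly one chordless path from each world to each other world.*

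### The Need for an Existential Postulate

For a single update, no postulate like (U8\*) is needed. Aizerman and Malishevski (1981) showed that a nonempty-valued choice function on a finite set that satisfies the conditions corresponding to (U5) and (U6) selects the union of the minima of some linear orders. Repeating each order forever turns it into a history. One might therefore expect a few more DP-style postulates to characterize first passage for sequences.

Call a postulate *$k$-ary* if it is universally quantified over states, sentences and sequences, and its body refers to the states and the operator only through at most $k$ belief sets $\mathtt B(S\triangledown\sigma)$. The body may impose any condition on these belief sets and on the quantified sentences and sequences. Postulates (U1)–(U7), (C1)–(C4), (U2\*) and (C1\*) are all 4-ary.

**Theorem 6.** *For every $k$, there are a finite $\mathcal P$ and an operator over $\mathcal P$ that is not a first-passage operator, but satisfies every $k$-ary postulate that holds for all first-passage operators over $\mathcal P$. Hence no set of postulates of bounded arity characterizes the first-passage operators over all finite languages.*

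The theorem concerns first passage without the splitting requirement. The operator we construct has a state whose behavior no set of histories explains, although its responses to any $k$ sequences can be explained exactly.

### Comparison to Earlier Approaches

The closest precedent comes from conditional logic. Van Fraassen (1976) evaluated a conditional at the first tail of a sequence of worlds that satisfies its antecedent. Dorr and Mandelkern proved that the logic of transfinite sequences is Stalnaker's logic plus an axiom called Flattening, and that sequences of length $\omega$ require a further axiom, Sequentiality. Flattening is the counterpart of (C1\*), and (Inv) plays the role of Sequentiality. The idea that this kind of law calls for transfinite sequences is theirs.

Stalnaker's logic selects a unique world, so their theorem corresponds to the case in which every belief set is complete and one history suffices. We claim no novelty for representability in that case. Theorem 3 covers uncertain initial beliefs and nondeterministic change. There the decompositions given by (U8\*) at different states need not agree with one another, and the individual histories have to be extracted from them.

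Lehmann (1995) represented I4 and I5, together with postulates specific to revision, by widening ranked models. Berger, Lehmann and Schlechta (1999) explained a sequence of observations by the globally most plausible histories. Their operators satisfy (C1\*), but they discard possibilities in the manner of revision, whereas first passage advances every history. Friedman and Halpern (1999) described KM update by conditioning a plausibility measure on runs. Their construction applies to all KM operators, whether or not (C1) holds. A result of the same type as Theorem 6 was proved for distance-based revision by Ben-Naim (2006).

## (In)compatibility Results

**Theorem 7.** *Every first-passage operator satisfies (U1)–(U6), (U2\*), (C1\*), (C3) and (C4). The operator $\triangledown_{\rm fp}$ also satisfies (U8\*), and every collection of faithful preorders is realized by one of its states.*

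Thus the obstruction to (C1) in Theorem 2 depends on (U7). When histories that began in different worlds reach the same world, their futures may still differ. Postulate (U7) requires these futures to be summarized by one preorder, and this is not always possible.

**Theorem 8.** *If $|\mathcal P|\ge2$, no first-passage operator satisfies (C2).*

## Discussions

Theorem 3 suggests why there are persuasive examples on both sides of (C1). Given the other three postulates, (C1\*) holds exactly when the agent can behave as if inputs determined only how far events have advanced. The possible courses of events are fixed beforehand. This suits the traffic light. It need not suit the robot in the counterexample of Guan et al., which puts dirty glasses on a table *because* it was asked for some glasses. There the input changes the course of events.

On belief states, (C1\*) cannot be weakened to (C1) in Theorem 3.

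**Example 3.** Let $|\mathcal P|\ge 2$ and let the states be the linear orders on $\mathcal M$. The agent believes the first world, and an input moves its first model to the front. This is natural revision (Boutilier 1996) on linear orders. It satisfies (U1), and it satisfies (U8\*) because all belief sets are complete. A believed input changes nothing, which gives (U2\*). The order among the models of the input is unchanged, as is the order among its countermodels, which gives (C1) and (C2). By Theorem 8, this is not a first-passage operator. ∎

## Conclusions

Over a finite language, successful update satisfying the persistent forms of (U2), (U8) and (C1) is first passage along a set of histories. For KM operators on belief sets, (C1) alone has this meaning. The semantics validates (C3) and (C4) and, with at least two variables, refutes (C2). It has no language-independent axiomatization by universal postulates of bounded arity. Our proof of the last fact uses languages that grow with the arity, and we leave open whether one fixed language suffices.

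## Appendix A. Extending First Passage to Probabilistic Beliefs

In the appendices, inputs are written as nonempty sets $X,Y,\dots$ of worlds.

Suppose that each state carries a probability distribution $\Pr_S$ on $\mathcal M$. The four postulates take the following form.

- **(P1)** $\Pr_{S\triangledown X}(X)=1$.
- **(P2)** If $\Pr_S(X)=1$, then $\Pr_{S\triangledown X\sigma}=\Pr_{S\triangledown\sigma}$ for all $\sigma$.
- **(P3)** There are states $S_w$ with $\Pr_{S_w}(w)=1$, for $w$ in the support of $\Pr_S$, such that $\Pr_{S\triangledown\sigma}=\sum_w\Pr_S(w)\Pr_{S_w\triangledown\sigma}$ for all $\sigma$.
- **(P4)** If $Y\subseteq X$, then $\Pr_{S\triangledown XY\sigma}=\Pr_{S\triangledown Y\sigma}$ for all $\sigma$.

Let $\Omega$ be the set of functions $\sigma\mapsto h\langle\sigma\rangle$, where $h$ is a history, with the topology of pointwise convergence.

**Theorem 9.** *If (P1)–(P4) hold, then every state $S$ has a Borel probability measure $\mu_S$ on $\Omega$ such that*
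$$\Pr\nolimits_{S\triangledown\sigma}(w)=\mu_S\{g\in\Omega:g(\sigma)=w\}\quad\text{for all }\sigma,w.$$
*Conversely, any operator with such measures can be extended, by adding states, to one satisfying (P1)–(P4).*

The counterpart of update on belief sets is general imaging (Gärdenfors 1982). By an *imaging rule* we mean a family of stochastic matrices $U_X$ on $\mathcal M$ whose rows are supported on $X$, with $U_X(w,w)=1$ for $w\in X$. It sends a distribution $p$ to $pU_X$. Postulate (C1) then says that $U_XU_Y=U_Y$ whenever $Y\subseteq X$.

For an irreducible Markov chain on $\mathcal M$, let $K_X(w,v)$ be the probability that the chain started at $w$ first meets $X$ at $v$. Time $0$ counts as a possible meeting time.

**Theorem 10.** *An imaging rule satisfies (C1) iff it is a limit of families $(K_X)_X$ of irreducible Markov chains on $\mathcal M$.*

*Explicitly, let $0<\varepsilon<1$, and let the random set $R$ contain each world independently with probability $1-\varepsilon$. Put $U_\emptyset=I$. If (C1) holds, the chain with transition matrix $\mathbb E[U_R]$ satisfies $K_X\ge(1-\varepsilon)U_X$ entrywise for every nonempty $X$.*

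This parallels the description of conditional probability systems as limits of Bayesian conditioning (Myerson 1986). Constructing a process from prescribed hitting distributions is a classical theme (Knight and Orey 1964). Here the limit is needed to accommodate separated time scales, as in Example 2.

## Appendix B. Supplemental Proofs

Suppose (U1), (U2\*) and (C1\*) hold and $\varphi\equiv\chi$. Then
$$\mathtt B(S\triangledown\varphi\sigma)\equiv\mathtt B(S\triangledown\varphi\chi\sigma)\equiv\mathtt B(S\triangledown\chi\sigma)$$
for all $S$ and $\sigma$. This justifies treating inputs as sets of worlds. For first-passage operators it is justified by definition. We write $F_S(\sigma)=[\mathtt B(S\triangledown\sigma)]$.

### Proof of Theorem 3

**Lemma 1.** *Assume (U1), (U2\*), (U8\*) and (C1\*). For every state $S$ and every finite list $\sigma_1,\dots,\sigma_k$, there is a nonempty set $H$ of histories of length $\omega$ with $H\langle\sigma_j\rangle=F_S(\sigma_j)$ for all $j$.*

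*Proof.* By (U2\*), an empty sequence can be replaced by the single input $\mathcal M$. So assume that all $\sigma_j$ are nonempty. We use induction on their total length, for all states at once. For the empty list, any history of length $\omega$ will do.

Let $X$ be the union of the first inputs of the $\sigma_j$, and let $T=S\triangledown X$. Take states $T_w$, for $w\in[\mathtt B(T)]$, as in (U8\*). Let $\sigma_j^w$ be $\sigma_j$ without its longest prefix of inputs that all contain $w$. By (C1\*), (U8\*) and (U2\*), in that order,
$$F_S(\sigma_j)=F_T(\sigma_j)=\bigcup_wF_{T_w}(\sigma_j)=\bigcup_wF_{T_w}(\sigma_j^w).\tag{1}$$

By (U1), each $w$ belongs to $X$. So for each $w$, some $\sigma_j^w$ is shorter than $\sigma_j$. Apply the induction hypothesis to $T_w$ and the nonempty sequences among the $\sigma_j^w$, obtaining $H_w$. Let $H$ consist of the histories $wh$, with $w\in[\mathtt B(T)]$ and $h\in H_w$.

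If $\sigma_j^w$ is empty, then $(wh)\langle\sigma_j\rangle=w$ and $F_{T_w}(\sigma_j^w)=\{w\}$. Otherwise $(wh)\langle\sigma_j\rangle=h\langle\sigma_j^w\rangle$. In both cases, the histories beginning with $w$ contribute exactly $F_{T_w}(\sigma_j^w)$. The lemma follows from (1). ∎

**Lemma 2.** *For all histories $h_1,h_2,\dots$, there are a subsequence and a history $h$ of length at most $\omega^{n-1}$ such that, for each $\sigma$, we have $h_k\langle\sigma\rangle=h\langle\sigma\rangle$ for all large $k$ in the subsequence.*

*Proof.* Let $t_k(\sigma)$ be the time at which $\sigma$ ends in $h_k$. There are countably many sequences. We may therefore pass to a subsequence on which each outcome $h_k\langle\sigma\rangle$, and the truth value of each comparison $t_k(\sigma)\le t_k(\tau)$, is eventually constant.

The eventual comparisons define a total preorder on sequences. Let $L$ be the quotient linear order, and label the class $\bar\sigma$ by the eventual outcome of $\sigma$. This is well defined, since equal times give equal outcomes. The class of the empty sequence is the least point of $L$.

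The point $\overline{\sigma X}$ is the least point at or after $\bar\sigma$ with label in $X$. Indeed, if $\bar\tau\ge\bar\sigma$ has its label in $X$, then $t_k(\sigma X)\le t_k(\tau)$ for large $k$. Denote this point by $\mathrm{next}_X(\bar\sigma)$, and call an application of such a map a *step*.

Every point is reached from the least point by finitely many steps. More generally, every $t>s$ is reached from $s$ by finitely many steps. To see this, take a chain of steps from the least point to $t$, and let $s'$ be its last point with $s'\le s$. The following point is $\mathrm{next}_X(s')>s$ for some $X$, and it equals $\mathrm{next}_X(s)$.

We show by induction on $d\ge1$ that a convex set $I\subseteq L$ with a least point $s$ and at most $d$ labels is well-ordered, of type at most $\omega^{d-1}$.

A step that moves changes the label. So $I=\{s\}$ when $d=1$.

For $d\ge2$, we may assume that the set $D$ of labels of $I$ has exactly $d$ elements. Put
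$$s_0=s,\qquad s_{j+1}=\max_{w\in D}\mathrm{next}_{\{w\}}(s_j)>s_j .$$
The set $I\cap[s_j,s_{j+1})$ omits the label of $s_{j+1}$, which lies in $D$. If this set is nonempty, it is convex with least point $s_j$, so its type is at most $\omega^{d-2}$.

A step that starts at or before $s_j$ and lands in $I$ lands at the next occurrence of some $w\in D$. It therefore lands at or before $s_{j+1}$. Hence a point of $I$ reached from $s$ in $j$ steps is at most $s_j$. The sets $I\cap[s_j,s_{j+1})$ thus cover $I$, whose type is at most $\omega^{d-2}\cdot\omega=\omega^{d-1}$.

Taking $I=L$ and $d=n$, we see that the labelled order $L$ is the required history. ∎

**Part 1, (⇒).** Let $G_S$ be the set of histories $h$ of length at most $\omega^{n-1}$ such that $h\langle\tau\rangle\in F_S(\tau)$ for all $\tau$. We claim that $G_S\langle\sigma\rangle=F_S(\sigma)$.

Fix $w\in F_S(\sigma)$, and enumerate all sequences as $\tau_1,\tau_2,\dots$. Lemma 1 gives, for each $k$, a history $h_k$ with $h_k\langle\sigma\rangle=w$ and $h_k\langle\tau_j\rangle\in F_S(\tau_j)$ for $j\le k$. Lemma 2 then gives $h\in G_S$ with $h\langle\sigma\rangle=w$. This proves the claim.

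If $\mathtt B(S)$ is complete, put $H_S=G_S$. Otherwise choose states $S_w$ as in (U8\*) and put $H_S=\bigcup_wG_{S_w}$. By the claim and (U8\*), this assignment represents $\triangledown$. All members of $G_{S_w}=H_{S_w}$ start at $w$, so the assignment is splitting.

**Part 1, (⇐).** Postulate (U1) is immediate. If $[\mathtt B(S)]\subseteq X$, every history in $H_S$ consumes $X$ at time $0$, which gives (U2\*). If $Y\subseteq X$, the first visit to $X$ is no later than the first visit to $Y$. So $XY$ and $Y$ end at the same time, which gives (C1\*). These three arguments do not use splitting. Splitting supplies the states required by (U8\*).

**Part 2.** Given a first-passage operator, take its disjoint union with $\triangledown_{\rm fp}$. The union has a splitting assignment, so Part 1 applies. Conversely, restrict the assignment given by Part 1 to the original states.

**Part 3.** The histories constructed in Part 1 have the stated length, and hence so do those obtained through Part 2.

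For the lower bound, let $h$ belong to a set of histories representing the state $\{w_1\}$ of $\diamond_0$. Every sequence of updates from this state gives a single world, so the outcomes of $h$ are exactly those prescribed by $\diamond_0$. We prove the following by induction on $d\le n$:

> If some sequence ends at time $s$ and $h(s)\in\{w_1,\dots,w_d\}$, then $h$ is defined and stays in $\{w_1,\dots,w_d\}$ throughout $[s,s+\omega^{d-1})$.

This is trivial for $d=1$. For $d\ge2$, let $E=\{w_{d+1},\dots,w_n\}$. Starting from $s$, apply the inputs $\{w_1\}\cup E$ and $\{w_d\}\cup E$ alternately. The outcomes are $w_1,w_d,w_1,w_d,\dots$, so no world of $E$ is encountered. By the induction hypothesis, each passage from $w_1$ to $w_d$ takes time at least $\omega^{d-2}$. Infinitely many passages take time at least $\omega^{d-1}$, as required.

With $d=n$ and $s=0$, the length of $h$ is at least $\omega^{n-1}$. ∎

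### Proof of Theorem 4

The first statement follows from Theorem 3, since the starred and unstarred postulates agree on belief sets. First-passage operators satisfy (C3) and (C4) by Theorem 7, which is proved independently below.

Now let $\diamond$ be a KM operator satisfying (C3) and (C4), with preorders as in Theorem 1. Fix a world $w$ and inputs $Y\subseteq X$. By (U8), it suffices to prove $w\diamond X\diamond Y=w\diamond Y$.

($\subseteq$) Let $Z=(w\diamond X)\cup(w\diamond Y)$. Since $\min(X,\le_w)\subseteq Z\subseteq X$, we have $w\diamond Z=w\diamond X$. Since $w\diamond Y\subseteq Z$, postulate (C3) gives
$$w\diamond X\diamond Y=w\diamond Z\diamond Y\subseteq Z\cap Y.$$
A member of $Y$ that is minimal in $X$ is minimal in $Y$. Hence $Z\cap Y=w\diamond Y$.

($\supseteq$) Let $v\in w\diamond Y$. If $v\in w\diamond X$, then $v$ survives the update by $Y$. Otherwise there is $u\in w\diamond X$ with $u<_wv$. Then $u\notin Y$ and $w\diamond\{u,v\}=\{u\}$. As $w\diamond Y$ meets $\{u,v\}$, postulate (C4) shows that $u\diamond Y$ meets $\{u,v\}$. Therefore $v\in u\diamond Y\subseteq w\diamond X\diamond Y$. ∎

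### Proof of Theorem 5

**(1 ⇒ 2).** Postulate (C1) follows from Theorem 4. Suppose that $Z\diamond X\subseteq Z$, $Z\diamond Y\subseteq Z$ and $X\cap Y\ne\emptyset$. By (U8), $Z\diamond(XY)^j\subseteq Z$ for all $j$.

Let $h\in H_Z$ first meet $X\cap Y$ at the finite time $t$. The inputs $X$ and $Y$ never move past $t$, and before $t$ each pair $XY$ moves forward. Thus $h\langle X\cap Y\rangle=h\langle(XY)^t\rangle\in Z$. This proves (Inv).

**(2 ⇒ 3).** Draw an edge $u\to v$ iff $v\in u\diamond(\mathcal M\setminus\{u\})$. Fix $w$ and $X\ne\mathcal M$, the case $X=\mathcal M$ being trivial. Let $Z$ be the set of endpoints of walks from $w$ whose vertices, except possibly the last, lie outside $X$. By (U8), it suffices to show that $w\diamond X=Z\cap X$.

For each $u\notin X$, postulates (U2) and (U8) give $Z\diamond(\mathcal M\setminus\{u\})\subseteq Z$. Repeated use of (Inv) gives $Z\diamond X\subseteq Z$. Hence $w\diamond X\subseteq Z\cap X$.

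Conversely, if $u\notin X$ and $u\to v$, then (U8) and (C1) give $v\diamond X\subseteq u\diamond X$. Following a walk from $w$ to $v\in Z\cap X$, we obtain $\{v\}=v\diamond X\subseteq w\diamond X$.

Taking $X$ to be a singleton shows that the graph is strongly connected.

**(3 ⇒ 1).** Assign to $Z$ the infinite walks that start in $Z$ and visit every vertex infinitely often. Every finite walk extends to such a walk. So the outcomes of a sequence are exactly the endpoints of the successive walks described in (3).

**The last statement.** By Theorem 7, only (U7) is in question. Shortening walks shows that, for $v\in X$, we have $v\in w\diamond X$ iff some chordless path from $w$ to $v$ meets $X$ only in $v$. If chordless paths are unique, (U7) follows.

Conversely, assume (U7), and take two chordless paths from $w$ to $v$, with vertex sets $D_1$ and $D_2$. Put $X_i=(\mathcal M\setminus D_i)\cup\{v\}$. Then $v\in w\diamond X_i$ for both $i$, so $v\in w\diamond(X_1\cup X_2)$. This gives a path from $w$ to $v$ inside $D_1\cap D_2$.

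Within the vertex set of a chordless path, an edge advances by at most one position. The new path must therefore visit all vertices of each original path, in their original order. So the two paths coincide. ∎

### Proof of Theorem 6

We construct $m$ sequences that, in any history, have at most two distinct outcomes between them. We impose requirements on their outcomes that no two worlds can jointly meet. The main work is to show that any single sequence is sensitive to at most six of these requirements.

**Reading words.** A *word* is a countable ordinal-indexed list of worlds. When a sequence is run along a word, each letter consumes the longest prefix of the pending inputs that all contain it. We use the following observation.

> *Splicing.* If $\sigma$ has not ended within a word $u$, and $g$ is a history, then some history beginning with $u$ has outcome $g\langle\sigma\rangle$.

Indeed, append to $u$ the suffix of $g$ that starts where $g$ consumes the first pending input.

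**The construction.** Assume $k\ge1$, and put
$$c=6k,\qquad m=2c+1,\qquad N=m+4.$$
Call $J\subseteq\{1,\dots,m\}$ *small* if $|J|\le c$. Choose $\mathcal P$ so large that $\mathcal M=\{\#\}\cup V$, with $\#\notin V$, and there is a map $\lambda$ from $V$ onto the small sets. For each small $J$, fix $v_J\in V$ with $\lambda(v_J)=J$. Also fix distinct $a,b\in V$, and a word $z$ of length $\omega$ over $V$ in which every letter of $V$ occurs infinitely often.

A *block* is a word over $V$ containing every letter of $V$. It is *long* if it has the form $vz$ with $v\in V$. A history is *standard* if it has the form
$$\#\,\beta_1\,\#\,\beta_2\cdots\#\,\beta_{N+1}\;g,\qquad \beta_N=y_0z,\quad\beta_{N+1}=y_1z,$$
where $\beta_1,\dots,\beta_{N-1}$ are blocks, $y_0,y_1\in V$, and $g$ is a history. *Marker $p$* is the displayed occurrence of $\#$ before $\beta_p$.

Define the sequences
$$\nu=V\,\{\#\},\qquad \kappa=V\,\{a,\#\}\,\{b,\#\}\,V\,\{\#\},$$
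$$\pi_i=\{\#\}\,\nu^{i-1}\,\kappa\,\nu^{N-i-1}\,V\qquad(1\le i\le m).$$

In an arbitrary history, start $\kappa$ at an occurrence of $\#$. If the next maximal stretch of letters from $V$ contains an $a$ and a later $b$, then $\kappa$ ends where $\nu$ would end. Otherwise it ends where $\nu^2$ would end. Hence every $\pi_i$ has the same outcome as $\{\#\}\nu^{N-1}V$ or as $\{\#\}\nu^NV$.

Say that $h$ *obeys* $i$ if $i\in\lambda(h\langle\pi_i\rangle)$. Two small sets cannot cover $\{1,\dots,m\}$, so
$$\text{no history obeys every }i\in\{1,\dots,m\}.\tag{2}$$

In a standard history, $h\langle\pi_i\rangle=y_{x_i}$, where $x_i=0$ if $\beta_i$ contains an $a$ and a later $b$, and $x_i=1$ otherwise. Blocks of both kinds exist.

Let $H_J$ be the set of standard histories that obey all $i\in J$. For small $J$ it is nonempty, since we can take $y_0=y_1=v_J$.

**Lemma 3.** *For every sequence $\sigma$, there is $R(\sigma)\subseteq\{1,\dots,m\}$ with $|R(\sigma)|\le6$ such that $H_{R(\sigma)}\langle\sigma\rangle\subseteq H_J\langle\sigma\rangle$ for every small $J$.*

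*Proof.* In a standard history, an input containing $\#$ causes no movement if it comes first or directly follows the input $\{\#\}$. Deleting such inputs repeatedly, we may write
$$\sigma=s_1\cdots s_r\,\rho .$$
Here each *segment* $s_j$ begins with a subset of $V$, ends with $\{\#\}$, and contains no other input $\{\#\}$. The remainder $\rho$ contains no input $\{\#\}$, and is empty or begins with a subset of $V$.

Every input other than $\{\#\}$ meets $V$. A long block therefore consumes exactly the pending inputs before the next $\{\#\}$, or all of them if there is no such input. This has two consequences.

- A segment that starts at the marker before a long block $\beta_p$, with $p\le N$, ends at marker $p+1$.
- Changing $y_e$, for $e\in\{0,1\}$, does not change the outcome of $\sigma$ unless $\sigma$ ends inside $\beta_{N+e}$.

Call an outcome *free* if it occurs in some standard history in which $\sigma$ ends outside $\beta_N$ and $\beta_{N+1}$. Setting $y_0=y_1=v_J$ shows that a free outcome belongs to $H_J\langle\sigma\rangle$ for every small $J$.

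*Case 1: in some standard history, $\sigma$ has not ended by the end of $\beta_{N+1}$.* By splicing, every outcome is free. Take $R(\sigma)=\emptyset$.

*Case 2: $r\le N-3$.* We again show that every outcome in a standard history is free, and take $R(\sigma)=\emptyset$.

We first show that blocks can be merged without affecting $\rho=X_1\cdots X_l$. Let $q\cdot u$ be the number of inputs of $\rho$ consumed after reading $u$, when $q$ were consumed before. For each letter $v$, the map $q\mapsto q\cdot v$ is monotone. Given $q_0$ and blocks $\beta,\beta'$, put
$$q_1=q_0\cdot\beta,\qquad q_2=q_1\cdot\#,\qquad q_3=q_2\cdot\beta'.$$
Every $v\in V$ occurs in $\beta'$, so $q_2\cdot v\le q_3$.

Start with the count $q=q_1$. While $q<q_2$, read a letter of $X_{q+1}\cap V$. Each such letter increases the count and, by monotonicity, keeps it at most $q_3$. We reach a count $q$ with $q_2\le q\le q_3$. If $q<q_3$, continue with the suffix of $\beta'$ that starts where $X_{q+1}$ was consumed. The count is now $q_3$.

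We have found a word $u$ over $V$ with $q_0\cdot(\beta u)=q_0\cdot(\beta\#\beta')$, and $\beta u$ is a block. By repetition, any finite number of consecutive blocks can be merged in this way.

Now suppose that $\sigma$ ends inside $\beta_f$, where $f\in\{N,N+1\}$. Then $\rho$ is nonempty and starts at some marker $p\le f$. Build a new standard history whose first $r$ blocks are long, so that $\rho$ starts at marker $r+1$.

- If $p=f$, use $\beta_f$ as block $r+1$.
- If $p<f$, use the merger of $\beta_p,\dots,\beta_{f-1}$ as block $r+1$, and $\beta_f$ as block $r+2$.

The outcome is unchanged. It is free because $r+2\le N-1$.

*Case 3: neither of the previous cases applies.* In a standard history, let $s_j$ run from marker $p_j$ to marker $p_{j+1}$. Then $p_1=1$, $p_{j+1}\ge p_j+1$, and $p_{r+1}\le N+1\le r+3$. Consequently, in every standard history,
$$j\le p_j\le j+2\qquad(1\le j\le r+1).\tag{3}$$

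Call $s_j$ *slow* if, for some block $\beta$, it does not end within $\#\beta\#$. Note that $r\ge N-2>m$. We claim that at most two of $s_1,\dots,s_m$ are slow.

Otherwise, select three slow segments among them and build a standard history from left to right. Give each selected segment a block witnessing that it is slow, followed by a long block. Give each other segment among $s_1,\dots,s_m$ one long block. This uses $m+3=N-1$ blocks, all of which may be chosen freely. It gives $p_{m+1}=m+4$, contradicting (3).

Let $R(\sigma)$ consist of those $i\le m$ such that $j\le i\le j+2$ for some slow $s_j$. Then $|R(\sigma)|\le6$.

Consider $i\le m$ outside $R(\sigma)$ and any standard history. There is $j$ with $p_j\le i<p_{j+1}$. By (3), $j\le i\le j+2$, so $s_j$ is not slow. It therefore runs from marker $i$ to marker $i+1$, and does so whatever block is substituted for $\beta_i$. Such a substitution changes neither the outcome of $\sigma$ nor the block in which it ends.

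Finally, let $h\in H_{R(\sigma)}$ and let $J$ be small. If $h\langle\sigma\rangle$ is free, we are done. Otherwise $\sigma$ ends inside $\beta_{N+e}$ for some $e\in\{0,1\}$. For each $i\in J\setminus R(\sigma)$, replace $\beta_i$ by a block with $x_i=1-e$. Also replace $y_{1-e}$ by $v_J$. The outcome is unchanged.

The new history obeys every $i\in J$. If $x_i=1-e$, this follows from the choice of $v_J$. If $x_i=e$, then $i\in R(\sigma)$, and both $\beta_i$ and $y_e$ are as in $h$, which obeys $i$. ∎

**Completion of the proof.** Define
$$F(\sigma)=\bigcap_{J\text{ small}}H_J\langle\sigma\rangle .$$
Since $R(\sigma)$ is small, Lemma 3 gives $F(\sigma)=H_{R(\sigma)}\langle\sigma\rangle\ne\emptyset$. Let the states of $\triangledown$ be the sequences, with $[\mathtt B(\sigma)]=F(\sigma)$ and $\sigma\triangledown X=\sigma X$.

We have $F(\pi_i)\subseteq H_{\{i\}}\langle\pi_i\rangle$ for all $i$. Any history assigned to the empty sequence would therefore obey every $i$, contrary to (2). So $\triangledown$ is not a first-passage operator.

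Given $\sigma_1,\dots,\sigma_k$, the set $J=\bigcup_jR(\sigma_j)$ is small, and
$$F(\sigma_j)\subseteq H_J\langle\sigma_j\rangle\subseteq H_{R(\sigma_j)}\langle\sigma_j\rangle=F(\sigma_j).$$
Keep the same states and transitions, but give each state $\sigma$ the belief set $H_J\langle\sigma\rangle$. The result is a first-passage operator, represented by $\sigma\mapsto H_J\triangledown_{\rm fp}\sigma$. It agrees with $\triangledown$ on the $k$ given belief sets.

Thus any instance of a $k$-ary postulate that fails for $\triangledown$ also fails for some first-passage operator over $\mathcal P$. ∎

### Proof of Theorem 7

Postulates (U1), (U2\*) and (C1\*) were checked in the proof of Theorem 3, as was (U8\*) for splitting assignments. Postulates (U2)–(U4) are immediate.

If $h\langle X\rangle\in Y$, then $h\langle X\cap Y\rangle=h\langle X\rangle$. This gives (U5).

If $h\langle X\rangle\in Y$ and $h\langle Y\rangle\in X$, the first visits to $X$ and to $Y$ coincide. This gives (U6).

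If $h\langle Y\rangle\in X$, the first visit to $X$ is no later than the first visit to $Y$, so $h\langle XY\rangle=h\langle Y\rangle\in X$. Applying this to every history of a state gives (C3). Applying it to one history gives (C4).

Given $\{\le_w\}_{w\in Z}$, take the histories $e^\omega$, where $e$ lists $\mathcal M$ according to a linear extension of $<_w$ for some $w\in Z$. By faithfulness, such a list starts with $w$. A world is $\le_w$-minimal in $X$ iff it is the first member of $X$ in some linear extension of $<_w$. Hence this state of $\triangledown_{\rm fp}$ realizes the collection. ∎

### Proof of Theorem 8

Suppose that a first-passage operator satisfies (C2). Take distinct worlds $u,v,w$ and a state $S$ with $[\mathtt B(S)]=\{u\}$, obtained by updating any state by $\{u\}$. Exchanging $v$ and $w$ if necessary, some history of $S$ first meets $\{v,w\}$ at $v$. Then
$$\begin{aligned}
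v\in F_S(\{v,w\}\,\{u,v\})&=F_S(\{v,w\}\,\{w\}\,\{u,v\})\\
&=F_S(\{w\}\,\{u,v\})\\
&=F_S(\{u,v\})=\{u\}.
\end{aligned}$$
The equalities use (C2), (C1\*), (C2) and (U2), respectively. This is a contradiction. ∎

### Proof of Theorem 9

Repeat the induction of Lemma 1, with (1) replaced by
$$\Pr\nolimits_{S\triangledown\sigma_j}=\sum_w\Pr\nolimits_T(w)\,\Pr\nolimits_{T_w\triangledown\sigma_j^w}.$$
This identity follows from (P4), (P3) and (P2). Postulate (P1) ensures that the total length decreases. Draw $w$ according to $\Pr_T$, and follow it by a random history supplied by the induction hypothesis for $T_w$. For any finite list of sequences, we obtain a finitely supported distribution on histories that gives the correct distribution to each outcome.

By Lemma 2, $\Omega$ is closed in a countable product of finite sets, so it is compact and metrizable. Let $\mu_k$ be the measure on $\Omega$ obtained for the first $k$ sequences in a fixed enumeration. Some subsequence converges weakly to a probability measure $\mu_S$. Each set $\{g:g(\sigma)=w\}$ is both open and closed, so its measures converge along this subsequence. This gives the required identity.

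Conversely, add all Borel probability measures on $\Omega$ as states. The distribution of such a state is that of the initial world. Update by $X$ takes the image under the continuous map $g\mapsto(\sigma\mapsto g(X\sigma))$ of $\Omega$ into itself. Postulates (P1), (P2) and (P4) hold because the corresponding identities hold for individual histories. Conditioning on the initial world gives (P3). ∎

### Proof of Theorem 10

For an irreducible chain and $Y\subseteq X$, the strong Markov property gives $K_XK_Y=K_Y$. This identity is preserved by limits.

Conversely, assume (C1) and let $P=\mathbb E[U_R]$. All entries of $P$ are positive, since each singleton is a possible value of $R$. So the chain is irreducible. Fix a nonempty $X$ and put $Q=\mathbb E[U_{R\cup X}]$.

Under $Q$, every world of $X$ is absorbing, and each step ends in $X$ with probability at least $\varepsilon^n$. Hence $Q^j$ converges to the matrix $Q^\infty$ of absorption probabilities, whose rows are supported on $X$. By (C1), $QU_X=U_X$. Therefore
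$$U_X=Q^\infty U_X=Q^\infty .$$

For nonempty $R$, postulate (C1) gives $U_R=U_{R\cup X}U_R$. It follows that
$$U_R(w,v)\ge U_{R\cup X}(w,v)\,\mathbf 1[v\in R],$$
and this also holds for $R=\emptyset$. We take expectations in two cases.

- If $v\notin X$, then $U_{R\cup X}(w,v)>0$ already implies $v\in R$. So $P(w,v)\ge Q(w,v)$.
- If $v\in X$, the event $v\in R$ is independent of $R\cup X$. So $P(w,v)\ge(1-\varepsilon)Q(w,v)$.

A path stopped at its first visit to $X$ has at most one step of the second kind. Summing over these paths gives
$$K_X\ge(1-\varepsilon)Q^\infty=(1-\varepsilon)U_X .$$
Both $K_X$ and $U_X$ are stochastic, so their rows differ by at most $\varepsilon$ in total variation. The chain $P$ does not depend on $X$, and letting $\varepsilon\to0$ completes the proof. ∎
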